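# Wild Bootstrap for Scalar-on-Function Relative Error Regression: A Sharp Existence Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** The wild bootstrap has been proposed for tuning the kernel estimator of the relative error regression (RE-regression) $R$. We ask whether any wild bootstrap is valid for this estimator. A wild scheme is here a fixed, scale-equivariant rule that redraws each response independently from that response and its pilot fit. It is valid if it consistently estimates the law of the non-studentized error at a point, for every admissible pilot. The data are Hilbertian and quasi-associated, with exponentially decaying covariances and under small-ball, continuity and bias conditions. We prove that a valid scheme for the models with $\operatorname{ess\,inf}Y/R(X)>\ell$ exists if and only if $\ell\ge1/2$. If observations may also be deleted, then for $\ell<1/2$ the attainable deletion rates are exactly those in $((1-2\ell)^2,1)$. No additive multiplier scheme is valid, including the golden-section one. We construct a valid two-point scheme and show that, among valid schemes without deletion, it uniquely minimizes an unavoidable error in the second-order bias coefficient. Finally, for the losses $(y-\theta)^2/y^\gamma$, one positive scheme with finite score variance can serve all compact ranges of $Y/R(X)$ if and only if $\gamma\in\{0,1/2,1\}$.

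**Keywords:** relative error regression; wild bootstrap; kernel method; functional data; quasi-associated process; Lehmer mean

**MSC:** 62R20; 62G09; 62G08

## 1. Introduction

This paper concerns resampling for the prediction of a positive response under squared relative error. The optimal predictor is a ratio of two inverse moments (Park and Stefanski [1]). Its kernel estimation was studied by Jones et al. [2] and, for functional regressors, by Demongeot et al. [3]. Chikr Elmezouar et al. [4] treated quasi-associated Hilbertian series. They also proposed choosing the bandwidth with the golden-section wild bootstrap of Härdle and Marron [5], but did not study its validity.

For least squares, the wild bootstrap is well understood; see Wu [6], Liu [7] and Mammen [8]. Its validity in functional kernel regression was established by Ferraty et al. [9] for independent data, by Raña et al. [10] for mixing data and by Krebs [11] for ergodic data. The closest work for another loss is that of Feng et al. [12], extended by Wang et al. [13]. There the usual multipliers are unsuitable for quantile regression, and a different multiplier law repairs the method. One can also perturb the estimating equation rather than the responses [14,15], but this does not produce a new sample on which to rerun the estimator. We know of no published work that determines which ways of redrawing the responses are valid for the RE-regression.

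In this article, we ask whether a valid wild bootstrap exists for the RE-regression at all. We allow every fixed scale-equivariant rule for redrawing one response, with no moment or smoothness restriction on the rule. Under the conditions of Section 3, validity forces three identities, which are also sufficient for continuous rules. Solving them gives a sharp threshold: without deleting observations, a valid rule exists exactly when the responses stay above one half of the regression. The reason is simple once the identities are known. A valid rule must preserve, on average, the squared relative error of each observation. It must also make the pilot the best predictor of the new response, and a best predictor has mean squared relative error below one. Above the threshold we give an explicit rule, and below it we find the exact cost in deleted observations.

The paper is organized as follows. Section 2 defines the estimator and the schemes. Section 3 contains the conditions and the main results. Section 4 discusses the choice of a scheme, and Section 5 works out an example. We conclude in Section 6 and prove the lemmas in Appendix A.

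## 2. The RE-Regression Model and Its Resampling

Let $(X_i,Y_i)$ be strictly stationary copies of $(X,Y)\in\mathcal H\times(0,\infty)$, where $\mathcal H$ is a separable Hilbert space. Fix $x\in\mathcal H$ and $\gamma\in\mathbb R$. The regression associated with the loss $(y-\theta)^2/y^\gamma$ and its kernel estimator are

$$
R(u)=\frac{\mathbb E[Y^{1-\gamma}\mid X=u]}{\mathbb E[Y^{-\gamma}\mid X=u]},\qquad
\widetilde R(x)=\frac{\sum_{i=1}^nK_iY_i^{1-\gamma}}{\sum_{i=1}^nK_iY_i^{-\gamma}},\qquad K_i=K\Big(\frac{\|x-X_i\|}{h_n}\Big), \tag{1}
$$

with $0/0=0$. The RE-regression is the case $\gamma=2$. Put

$$
w_i=\frac{R(X_i)}{Y_i},\qquad \psi(w)=w^{\gamma-1}(1-w),\qquad d(w)=w^\gamma .
$$

Then $\mathbb E[\psi(w_i)\mid X_i]=0$, and $1-w_i$ is the relative error of the $i$th observation.

A *window* is an open interval $J\subset(0,\infty)$ containing $1$. For $\gamma=2$ we also admit the windows $J_\ell=[0,1/\ell)$, $0\le\ell<1$, which leave $Y$ unbounded above.

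**Definition 1.** A *wild scheme* on $J$ is a Markov kernel $Q(w,dz)$, $w\in J$, that does not depend on $n$. For $\gamma=2$, the laws $Q(w,\cdot)$ are arbitrary laws on $\mathbb R$. For $\gamma\neq2$, we require the scheme to be *positive*: each $Q(w,\cdot)$ is carried by $(0,\infty)$ and gives $\psi$ a finite second moment.

Let $\hat\theta$ be a positive pilot estimator of $R$. Given the data, draw independently

$$
W_i^*\sim Q(\hat w_i,\cdot),\qquad \hat w_i=\frac{\hat\theta(X_i)}{Y_i},\qquad\text{and put}\qquad Y_i^*=\frac{\hat\theta(X_i)}{W_i^*}. \tag{2}
$$

If $\hat w_i\notin J$, set $W_i^*=1$. The bootstrap estimator $\widetilde R^*(x)$ is (1) computed from the $(X_i,Y_i^*)$. Every scale-equivariant rule that draws $Y_i^*$ from $(Y_i,\hat\theta(X_i))$ has this form.

For $\gamma=2$, the value $W_i^*=0$ means $Y_i^*=\infty$, which deletes the observation from both sums in (1). We call $\delta=Q(1,\{0\})$ the *deletion rate*. It is the probability of deleting a perfectly fitted observation. Schemes that produce real responses have $\delta=0$.

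We write $Qf(w)=\int f(z)\,Q(w,dz)$ and $\nu(f)=\int f\,d\nu$. On the state space of any scheme,

$$
0\le d\le C(1+|\psi|). \tag{3}
$$

## 3. The Validity of the Wild Bootstrap

Hereafter $c,C,C_1$ are positive constants. Put $m_j=\mathbb E K_1^j$, $N=nm_1^2/m_2$ and $Z_i=(X_i,Y_i)$. We use the following conditions.

**(D1)** $K:[0,\infty)\to[0,1]$ is Lipschitz and vanishes on $[1,\infty)$. Moreover, $h_n\to0$, $h_n\ge n^{-C}$ and $nm_2/\log^2n\to\infty$.

**(D2)** For finite index sets $I,I'$ with $\min I'-\max I\ge r\ge1$, and bounded Lipschitz $f,g$,
$$
|\operatorname{Cov}(f(Z_i,i\in I),g(Z_i,i\in I'))|\le C|I||I'|\operatorname{Lip}(f)\operatorname{Lip}(g)e^{-cr}.
$$

**(D3)** $\big(m_1^2+\sup_{i\ge2}\mathbb E[K_1K_i]\big)\log n=o(m_2)$.

**(D4)** $R$ is positive and Hölder continuous near $x$, and $\sqrt N\sup_{\|u-x\|\le h_n}|R(u)-R(x)|=O(1)$.

**(D5)** Almost surely, $w_1$ belongs to a compact set $J^0\subset J$. As $u\to x$, the law of $w_1$ given $X_1=u$ converges weakly to a law $F$ with $F(\psi^2)>0$.

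**(D6)** In probability, $\hat\theta(x)\to R(x)$ and
$$
\sqrt N\max_{i:K_i>0}\big|\hat\theta(X_i)-\hat\theta(x)-R(X_i)+R(x)\big|\to0 .
$$

*Comments on the conditions.* Condition (D1) covers the quadratic kernel used in [4], up to normalization. Condition (D2) holds for quasi-associated sequences with exponentially decaying covariance coefficients, by Lemma 3.1 of Douge [16]. Condition (D3) is a joint small-ball condition. Condition (D4) allows the bias to be as large as the standard deviation. For $J=J_\ell$, the first part of (D5) reads $\operatorname{ess\,inf}Y/R(X)>\ell$.

Condition (D6) asks the pilot to reproduce the local increments of $R$, which is the usual purpose of oversmoothing. It holds for $\hat\theta=R$. If the bound in (D4) is $o(1)$, it holds for every pilot that is consistent at $x$ and has local Lipschitz constant $o_P(1/(h_n\sqrt N))$. The constant pilot $\widetilde R(x)$ is one example.

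Fix any design, that is, any $x$, $K$, $(h_n)$ and $(X_i)$ satisfying (D1), (D3) and, for the $X_i$ alone, (D2). All results below hold for every such design.

**Definition 2.** The scheme $Q$ is *valid on $J$* if

$$
\sup_{t}\Big|\mathbb P^*\big(\sqrt N(\widetilde R^*(x)-\hat\theta(x))\le t\big)-\mathbb P\big(\sqrt N(\widetilde R(x)-R(x))\le t\big)\Big|\to0
$$

in probability, for all responses and all pilots satisfying (D2) and (D4)–(D6). Here $\mathbb P^*$ is conditional on the data.

**Theorem 1.** *If $Q$ is valid on $J$, there are constants $\kappa>0$ and $\beta\in\mathbb R$ such that, on $J\setminus\{0\}$,*

$$
Q\psi=0,\qquad Qd=\kappa d+\beta\psi,\qquad Q\psi^2=\kappa^2\psi^2 . \tag{4}
$$

*Moreover, $\kappa=1-\delta$ if $\gamma=2$, and $\kappa=1$ for positive schemes. Conversely, if $w\mapsto Q(w,\cdot)$ is weakly continuous and satisfies (4) on $J$ for some $\kappa>0$ and $\beta$, then $Q$ is valid on $J$.*

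**Proof of Theorem 1.** The converse follows from Lemmas 1 and 3 below. Suppose that $Q$ is valid, and put $a=Qd$ and $b=Q\psi^2$.

Fix $w_-<1<w_+$ in $J\setminus\{0\}$. Let $S\subset J\setminus\{0\}$ be any finite set containing $w_-$, $1$ and $w_+$. The measures with all masses positive form a nonempty open subset of the hyperplane $E=\{\nu\in\mathbb R^S:\nu(\psi)=0\}$. By Lemma 2 and homogeneity, $Q\psi=0$ on $S$, and

$$
\nu(b)\,\nu(d)^2=\nu(\psi^2)\,\nu(a)^2
$$

on that open subset. This is therefore an identity between polynomials on $E$.

The functions $d,\psi,\psi^2$ are linearly independent on $S$, since only $d$ is nonzero at $1$ and $\psi$ takes both signs. Hence $\nu(d)$ and $\nu(\psi^2)$ are nonzero, non-proportional linear forms on $E$. By unique factorization, $\nu(a)=\kappa\nu(d)$ and $\nu(b)=\kappa^2\nu(\psi^2)$ on $E$, for some $\kappa$. Lemma 2 gives $\kappa>0$. Consequently,

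$$
a=\kappa d+\beta\psi,\qquad b=\kappa^2\psi^2+\beta'\psi\qquad\text{on }S .
$$

Evaluation at $1$ and $w_-$ shows that the constants do not depend on $S$. Since $b\ge0$ and $\psi$ changes sign continuously at $1$, we have $\beta'=0$. This proves (4).

Finally, $b(1)=0$, so $Q(1,\cdot)$ is carried by the zeros of $\psi$. Thus $\kappa=a(1)=Q(1,\{1\})$. $\square$

In the following lemmas, we put

$$
\Delta_i=\sqrt N(R(X_i)-R(x)),\qquad B_n=\frac{\mathbb E[K_1\Delta_1]}{m_1},\qquad \sigma^2=\frac{R(x)^2F(\psi^2)}{F(d)^2}.
$$

**Lemma 1.** *Under (D1)–(D5), for continuous $f$ on $J^0$ and $j=1,2$,*

$$
\frac1{nm_j}\sum_iK_i^jf(w_i)\to F(f),\qquad \frac1{nm_1}\sum_iK_i\Delta_if(w_i)-B_nF(f)\to0 \tag{5}
$$

*in probability. Moreover, $F(\psi)=0$ and $\sqrt N(\widetilde R(x)-R(x))-B_n\Rightarrow\mathcal N(0,\sigma^2)$.*

**Lemma 2.** *Let $Q$ be valid on $J$. Let $F$ be a finitely supported law on $J\setminus\{0\}$ with $F(\psi)=0<F(\psi^2)$. Then $Q\psi=0$ on the support of $F$, $0<F(Qd)<\infty$, and*
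$$
F(Q\psi^2)F(d)^2=F(\psi^2)F(Qd)^2 .
$$

**Lemma 3.** *Assume (D1)–(D6), and let $Q$ be weakly continuous and satisfy (4) on $J$. Then the conditional law of $\sqrt N(\widetilde R^*(x)-\hat\theta(x))-B_n$ converges weakly, in probability, to $\mathcal N(0,\sigma^2)$.*

We now solve (4) for the RE-regression.

**Theorem 2.** *Let $\gamma=2$ and $0\le\ell<1$. A scheme with deletion rate $\delta$ that is valid on $J_\ell$ exists if and only if*

$$
\ell\ge\tfrac12\ \text{ and }\ 0\le\delta<1,\qquad\text{or}\qquad \ell<\tfrac12\ \text{ and }\ (1-2\ell)^2<\delta<1 .
$$

*In particular, a valid scheme with real responses exists if and only if $\ell\ge1/2$, and its responses can then be taken positive. For $\ell=0$, no scheme is valid.*

**Proof of Theorem 2.** *Necessity.* Let $W^*\sim Q(w,\cdot)$ and $a(w)=\mathbb EW^{*2}$. Since $Q\psi=0$,

$$
\mathbb EW^*=\mathbb EW^{*2}=a(w),\qquad \mathbb E(1-W^*)^2=1-a(w). \tag{6}
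$$

For $w\notin\{0,1\}$ we have $Q\psi^2(w)>0$, so $0<a(w)<1$. By (4), $a(w)=w(\kappa+\beta_1(1-w))$, where $\beta_1=\beta-\kappa$ and $\kappa=1-\delta>0$.

Suppose that $(1,M)\subset J_\ell$ with $2<M<\infty$. Positivity of $a$ on $(1,M)$ gives $\beta_1\le\kappa/(M-1)$. Therefore

$$
1>a(M/2)\ge\frac{\kappa M^2}{4(M-1)} .
$$

If $0<\ell<1/2$, the choice $M=1/\ell$ gives $\kappa<4\ell(1-\ell)$, that is, $\delta>(1-2\ell)^2$. If $\ell=0$, letting $M\to\infty$ contradicts $\kappa>0$.

*Sufficiency.* Put $M=\max(2,1/\ell)$ and $\kappa=1-\delta$. For $0\le w<M$, define

$$
a=\frac{\kappa w(M-w)}{M-1},\qquad t=\frac{\kappa|\psi(w)|}{\sqrt{a(1-a)}} .
$$

The function $a$ has the form $\kappa d+\beta\psi$. The assumption on $\delta$ gives $0<a<1$, except at $w=0$ and, when $\kappa=1$, at $w=1$. At these points $t$ extends continuously, with values $0$ and $1$ respectively. Let $z_-\le z_+$ be the roots of

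$$
z^2-(1+t)z+at=0 . \tag{7}
$$

The left side equals $at$, $a^2-a$ and $-(1-a)t$ at $z=0$, $a$ and $1$. Hence $0\le z_-\le a\le1\le z_+$.

Let $Q(w,\cdot)$ be the law on $\{z_-,z_+\}$ with mean $a$. It depends continuously on $w$. By (7), $\psi(z)=-t(z-a)$ at both atoms. Thus $Q\psi=0$, $Qd=a$ and $\operatorname{Var}W^*=a(1-a)$. It follows that

$$
Q\psi^2=t^2a(1-a)=\kappa^2\psi^2 .
$$

By Theorem 1, $Q$ is valid and has deletion rate $\delta$. If $\delta=0$ and $w>0$, then $at>0$, so both atoms are positive. $\square$

The necessity proof applies to any window containing $(1,1/\ell)$. An upper bound on $Y/R(X)$ therefore does not improve the threshold.

**Corollary 1.** *Let $\gamma=2$, and let $Q$ be valid on a window $J$ with $\delta=0$. Then $J\subset[0,2)$ and, for $w\in J\setminus\{0\}$,*

$$
\mathbb EW^*=\mathbb EW^{*2}=w(2-w),\qquad \mathbb E(1-W^*)^2=(1-w)^2 . \tag{8}
$$

**Proof of Corollary 1.** By (6), the function $a=d+\beta\psi$ is at most $1=a(1)$. So $a'(1)=0$, which gives $\beta=2$. Positivity of $a$ gives $w<2$. $\square$

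The next result places the RE-regression within the family (1).

**Theorem 3.** *Consider positive schemes.*

*(a) A scheme valid on $(0,\infty)$ exists if and only if $\gamma\in\{0,1/2,1\}$.*

*(b) For $\gamma>1$ and $0<\ell<1$, a scheme valid on $(0,1/\ell)$ exists if and only if $\ell\ge1-1/\gamma$.*

For two equally weighted observations, the three values in (a) make (1) the arithmetic, geometric and harmonic mean, respectively.

**Proof of Theorem 3.** Put $A=d+\gamma\psi=\gamma w^{\gamma-1}+(1-\gamma)w^\gamma$. Then $A(1)=1$ and

$$
A'(w)=\gamma(\gamma-1)w^{\gamma-2}(1-w),
$$

so $A-1$ does not change sign. If $Q$ is valid, then $d+\beta\psi=Qd=QA$ has an extremum at $1$. This forces $\beta=\gamma$. Hence

$$
Q\psi=0,\qquad Q\psi^2=\psi^2,\qquad Qd=QA=A. \tag{9}
$$

In particular, $A>0$ on $J$. For $\gamma>1$ this means $w<\gamma/(\gamma-1)$, which proves necessity in (b). For $\gamma<0$, it fails when $w$ is small.

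*Necessity in (a) for $0<\gamma<1$, $\gamma\neq1/2$.* Write $w=e^{2s}$ and $\eta=2\gamma-1$. Then

$$
\psi=-2e^{\eta s}\sinh s,\qquad A=e^{\eta s}(\cosh s-\eta\sinh s).
$$

The change $(s,\eta)\mapsto(-s,-\eta)$ preserves $A$ and reverses the sign of $\psi$, so we may take $\eta>0$. On each side of $s=0$, the function $\psi^2$ is strictly monotone, and the derivative of $A$ with respect to $\psi^2$ is

$$
\frac{1-\eta^2}{8P(s)},\qquad\text{where } P(s)=e^{\eta s}(\cosh s+\eta\sinh s).
$$

We have $P(0)=1$, $P>1$ for $s>0$, and $P<1$ for small $s<0$. Thus $\Gamma=(A-1)/\psi^2$ tends to $(1-\eta^2)/8$ as $s\to0$. It lies below that value for all $s>0$, and above it for small $s<0$. By (3), $\Gamma\to0$ as $s\to-\infty$.

So $\Gamma$ attains its maximum $\Gamma_0$ at some $w_0$, and $\psi>0$ at every maximizer. The function $f=\Gamma_0\psi^2-(A-1)$ is nonnegative, and (9) gives $Qf(w_0)=f(w_0)=0$. Hence $Q(w_0,\cdot)$ is carried by $1$ and the maximizers, where $\psi\ge0$. Now $Q\psi(w_0)=0$ implies $Q\psi^2(w_0)=0$, contradicting (9).

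*Sufficiency in (a).* For $\gamma=1$, take $W^*$ lognormal with mean $1$ and variance $\psi(w)^2$. For $\gamma=0$, give $1/W^*$ that law. For $\gamma=1/2$, take $W^*=w$ or $1/w$ with equal probabilities. Each scheme is continuous and satisfies (9).

*Sufficiency in (b).* Let $0<w<\gamma/(\gamma-1)$ with $w\ne1$, so that $a=A(w)\in(0,1)$. In the variable $v=z^\gamma$, the score is the strictly concave function $\chi(v)=v^{1-1/\gamma}-v$. For $0<t<1$, the function $\chi(v)+t(v-a)$ has exactly two zeros, $v_-\in(0,a)$ and $v_+>1$. The law on $\{v_-,v_+\}$ with mean $a$ gives $\chi$ mean zero and second moment

$$
b(t)=t^2(a-v_-)(v_+-a).
$$

Let $s_\pm=\chi'(v_\pm)+t$, so that $s_+<0<s_-$. The convex function $\chi'+t$ has integral zero over $[v_-,v_+]$, whence $s_-+s_+\ge0$. Implicit differentiation gives

$$
(\log b)'(t)=\frac2t-\frac1{s_-}-\frac1{s_+}\ge\frac2t .
$$

Thus $b$ is strictly increasing and $b(0+)=0$. As $t\to1$, we have $v_+\to\infty$ and $v_-\to a^{\gamma/(\gamma-1)}<a$, so $b\to\infty$.

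There is consequently a unique $t$ with $b(t)=\psi(w)^2$, and it depends continuously on $w\neq1$. This defines $Q(w,\cdot)$. Let $Q(1,\cdot)$ be the point mass at $1$. Continuity at $1$ holds because $Q(1-A)(w)=1-A(w)\to0$, while $1-A$ is bounded away from zero outside each neighborhood of $1$. Theorem 1 completes the proof. $\square$

## 4. Resampling Scheme Selection

Throughout this section, $\gamma=2$.

### 4.1. Multiplier Schemes

The classical wild bootstrap puts

$$
Y_i^*=\hat\theta(X_i)+V_i\,(Y_i-\hat\theta(X_i)), \tag{10}
$$

with independent copies $V_i$ of a multiplier $V$. The algorithm of [4] is (10) with the golden-section multiplier, when the sign of the pilot in its Step 4 is read as in [5].

One might instead multiply logarithmic, reciprocal or Box–Cox residuals. All these rules have the form $W^*=H(Vr)$ when $w=H(r)$, for $r$ near $0$. Here $H$ is $C^3$ near $0$, with $H(0)=1$ and $H'(0)\neq0$. Rule (10) corresponds to $H(r)=1/(1+r)$.

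**Corollary 2.** *No scheme of this form with bounded $V$ is valid on any window. For (10), the same is true for every $V$.*

**Proof of Corollary 2.** Such schemes have $\delta=0$, so validity would imply (8). For (10), this gives

$$
\mathbb E\big[V^2/(1+Vr)^2\big]=(1+r)^{-2},\qquad 0<|r|<\varepsilon,
$$

for some $\varepsilon\in(0,1)$. The integral over $r$ is finite only if $|V|\le1/\varepsilon$ almost surely. It therefore suffices to treat bounded $V$.

Rescale $r$ so that $H(r)=1+r+h_2r^2+h_3r^3+o(r^3)$. Then

$$
-\psi(H(r))=r+(h_2+1)r^2+(h_3+2h_2)r^3+o(r^3),
$$
$$
(1-H(r))^2=r^2+2h_2r^3+(h_2^2+2h_3)r^4+o(r^4).
$$

Compare coefficients in $\mathbb E\psi(H(Vr))=0$ and in $\mathbb E(1-H(Vr))^2=(1-H(r))^2$. We obtain successively

$$
\mathbb EV=0,\quad \mathbb EV^2=1,\quad h_2=-1,\quad \mathbb EV^3=1,\quad h_3=2,\quad \mathbb EV^4=1 .
$$

Hence $\mathbb E[V^2(V-1)^2]=0$, and $V\in\{0,1\}$. This contradicts the first two equalities. $\square$

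### 4.2. The Two-Point Scheme

Let $Q_0$ be the scheme of Theorem 2 with $\delta=0$, which is valid on $J_{1/2}$. For each $i$ with $\hat w_i\in(0,2)\setminus\{1\}$, it proceeds as follows; for the other indices it sets $Y_i^*=\hat\theta(X_i)$.

**Step 1.** Compute $a=\hat w_i(2-\hat w_i)$ and $t=\sqrt{\hat w_i/(2-\hat w_i)}$.

**Step 2.** Compute $z_\pm=\big(1+t\pm\sqrt{(1+t)^2-4at}\,\big)/2$.

**Step 3.** Put $Y_i^*=\hat\theta(X_i)/z_+$ with probability $(a-z_-)/(z_+-z_-)$. Otherwise, put $Y_i^*=\hat\theta(X_i)/z_-$.

Other valid schemes can be compared with $Q_0$ at the next order. Let $w_1,\dots,w_n$ be independent, with a law $G$ that is compactly supported in $(0,\infty)$ and satisfies $G(\psi)=0$. A Taylor expansion of the ratio gives

$$
\mathbb E\,\frac{\sum_iw_i}{\sum_iw_i^2}=1+\frac{\mathcal B(G)}n+O(n^{-3/2}),\qquad \mathcal B(G)=-\frac{G(\psi d)}{G(d)^2}.
$$

We call $\mathcal B$ the *bias coefficient*. With the exact pilot, resampling replaces $F$ by $FQ=\int Q(w,\cdot)F(dw)$. For least squares, the golden-section multiplier matches the first three residual moments. For the RE-regression, even the bias coefficient cannot be matched.

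**Theorem 4.** *Let $Q$ be valid on $J$ with $\delta=0$. Let $F$ be compactly supported in $J\setminus\{0\}$, with $F(\psi)=0<F(\psi^2)$. Then*

$$
\mathcal B(F)-\mathcal B(FQ)\ \ge\ \frac1{F(d)^2}\int\Big(1-\sqrt{w(2-w)}\Big)\,w(1-w)^2\,F(dw)\ >\ 0 .
$$

*Equality holds in the first inequality if and only if $Q(w,\cdot)=Q_0(w,\cdot)$ for $F$-almost every $w$.*

**Proof of Theorem 4.** By (4), $FQ(d)=F(d)$. By (3) and (4), $\psi d$ is $FQ$-integrable. Fix $w\ne1$ and put $a=w(2-w)$.

Use $z^2=z-\psi(z)$, together with (4), (8) and the Cauchy–Schwarz inequality, to get

$$
Q(\psi d)(w)=\mathbb E[\psi(W^*)(W^*-a)]-\psi(w)^2\ \ge\ -\sqrt a\,w(1-w)^2-\psi(w)^2 .
$$

Here we used $\operatorname{Var}W^*=a(1-w)^2$. On the other hand,

$$
(\psi d)(w)=\psi(w)-w(1-w)^2-\psi(w)^2 .
$$

Subtract and integrate against $F$, noting that both sides vanish at $w=1$. This proves the inequality.

Equality in the Cauchy–Schwarz step means that $\psi(W^*)=-t(W^*-a)$ almost surely, with $t=\sqrt{w/(2-w)}$. This is (7), and the mean $a$ then determines the law. $\square$

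## 5. Numerical Illustration

The following values come from the formulas above, not from simulation. Let $Y/R(X)$ be independent of $X$, and equal to $2$ or $2/3$ with probabilities $3/4$ and $1/4$. Then $F(\psi)=0$ and $\sigma^2=R(x)^2/3$.

The golden-section multiplier satisfies $V^2=V+1$ and $\mathbb EV=0$. For a relative residual $r=1/w-1$, rule (10) therefore gives

$$
\mathbb EW^*=\frac{1+r}{1+r-r^2},\qquad \mathbb EW^{*2}=\frac{1+2r+2r^2}{(1+r-r^2)^2}.
$$

These moments are $(2,5)$ at $r=1$ and $(6/5,9/5)$ at $r=-1/3$. Under (D1)–(D6), the law of large numbers used for Lemma 3 shows that the bootstrap estimator converges in probability to

$$
\frac{\frac34\cdot2+\frac14\cdot\frac65}{\frac34\cdot5+\frac14\cdot\frac95}\,R(x)=\frac37\,R(x).
$$

Thus the golden-section bootstrap is not even centered at the regression. Table 1 gives the valid scheme for the same data.

**Table 1.** The scheme $Q_0$ in the example.

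| $Y/\hat\theta$ | Lower value of $Y^*/\hat\theta$ (probability) | Upper value of $Y^*/\hat\theta$ (probability) |
|---|---|---|
| $2$ | 0.817 (0.456) | 2.825 (0.544) |
| $2/3$ | 0.472 (0.091) | 1.631 (0.909) |

This scheme reproduces the limiting variance exactly. Its bias coefficient is $(2+\sqrt3)/6\approx0.622$, against the true value $2/3$. By Theorem 4, no valid scheme without deletion comes closer.

## 6. Conclusions

Under (D1)–(D6), the existence of a wild bootstrap for the RE-regression is decided by the lower bound on $Y/R(X)$. Above one half, the two-point scheme is valid for quasi-associated Hilbertian series, including when the smoothing bias is not negligible. Below one half, a valid scheme must delete observations at a rate exceeding $(1-2\ell)^2$.

The impossibility results concern Definitions 1 and 2, which require validity for every admissible pilot, including the exact one. They do not exclude schemes that change with $n$, schemes tailored to a single pilot, studentized statistics, or resampling of the estimating equation. We have not treated the $k$-nearest-neighbor estimator or the optimality of bootstrap bandwidths. The exact maximal windows for $0<\gamma<1$, $\gamma\ne1/2$, also remain to be found.

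## Appendix A

Write $R_i=R(X_i)$, $p_i=K_i/(nm_1)$ and $c_i=K_i/\sqrt{nm_2}=\sqrt Np_i$. Since $m_2\le m_1$, we have $nm_2\le N\le n$. Also, $\max_ip_i\to0$ and $\max_ic_i\to0$. Direct substitution gives

$$
\sqrt N(\widetilde R(x)-R(x))=\frac{\sum_ic_iR_i^{1-\gamma}\psi(w_i)+\sum_ip_iR_i^{-\gamma}d(w_i)\Delta_i}{\sum_ip_iR_i^{-\gamma}d(w_i)} . \tag{A1}
$$

The same identity holds for $\sqrt N(\widetilde R^*(x)-\hat\theta(x))$, with $R$ replaced by $\hat\theta$ and $w_i$ by $W_i^*$.

**Proof of Lemma 1.** We use the classical blocking method, as in [16]. Let

$$
S_n=\{(u,y):\|u-x\|\le h_n,\ R(u)/y\in J^0\}.
$$

Consider functions $g_n$ on $S_n$ that are uniformly bounded and Hölder of a fixed order, with Hölder constants $O(n^C)$. By (D4) and (D5), these include $f(R(u)/y)$ for Lipschitz $f$, and its products with $R(u)^{1-\gamma}$ and with $\sqrt N(R(u)-R(x))$.

For a sufficiently large power $L$ of $n$, the function

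$$
\zeta\mapsto\inf_{\zeta'\in S_n}\big(g_n(\zeta')+L\|\zeta-\zeta'\|\big),
$$

truncated at the bound of $g_n$, is $L$-Lipschitz and lies within $n^{-3}$ of $g_n$ on $S_n$. Hence $\xi_i=K_i^jg_n(Z_i)$, for $j=1,2$, is within $n^{-3}$ of a bounded function of $Z_i$ with polynomial Lipschitz constant.

Put $q=\lceil C_1\log n\rceil$, with $C_1$ large. By (D2), the covariances of $(\xi_i)$ at lags at least $q$ are $O(n^{-3})$. By (D3), those at the smaller nonzero lags sum to $o(m_2)$, and $(\mathbb E\xi_1)^2=o(m_2)$. Therefore, uniformly in $I\subset\{1,\dots,n\}$,

$$
\operatorname{Var}\sum_{i\in I}\xi_i=|I|\big(\mathbb E\xi_1^2+o(m_2)\big),\qquad \mathbb E\xi_1^2\le Cm_2 . \tag{A2}
$$

For Lipschitz $f$, the averages in (5) thus have variances $O(1/(nm_2))$. Their means behave as stated, by (D5) and the boundedness of $\Delta_i$ on $\{K_i>0\}$. Uniform approximation extends (5) to continuous $f$. Since $\mathbb E[K_1\psi(w_1)]=0$, we also get $F(\psi)=0$.

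Now take the centered variables $\xi_i=K_iR_i^{1-\gamma}\psi(w_i)$. Split the indices into alternating blocks of lengths $p=\lceil(q\sqrt{nm_2})^{1/2}\rceil$ and $q$. By (D1), $q/p\to0$ and $p/\sqrt{nm_2}\to0$. By (A2), the short blocks and the remainder contribute $o_P(\sqrt{nm_2})$.

Replace the $\xi_i$ by their Lipschitz approximations, and apply (D2) between each long block and its predecessors. The characteristic function of the normalized sum of the long blocks then factorizes, up to an error $O(n^{-2}+n^Ce^{-cq})=o(1)$.

Each normalized block is bounded by $Cp/\sqrt{nm_2}\to0$. By (A2), their variances sum to $R(x)^{2-2\gamma}F(\psi^2)+o(1)$. Lindeberg's theorem gives the normal limit of the first sum in (A1). By (5), the other two sums equal $R(x)^{-\gamma}F(d)B_n+o_P(1)$ and $R(x)^{-\gamma}F(d)+o_P(1)$. The result follows. $\square$

**Proof of Lemma 2.** Take $Y_i=1/w_i$, where the $w_i$ are independent with law $F$ and independent of $(X_i)$. Then $R\equiv1$, and we take $\hat\theta\equiv1$. Conditioning on the $w_i$ verifies (D2), and (D4)–(D6) are immediate. By validity and Lemma 1,

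$$
T_n^*=\sqrt N(\widetilde R^*(x)-1)=\frac{\sum_ic_i\psi(W_i^*)}{\sum_ip_id(W_i^*)}
$$

converges conditionally, and hence also unconditionally, to $\mathcal N(0,\sigma^2)$.

Unconditionally, the $W_i^*$ are independent with law $G=FQ$, and independent of the weights. By (5), $\sum p_i\to1$ and $\sum c_i^2\to1$ in probability. Truncation therefore gives the weak law of large numbers for both systems of weights $(p_i)$ and $(c_i^2)$. This includes nonnegative variables with infinite mean.

We first show that $0<G(d)<\infty$ and $G(\psi^2)<\infty$. For $\gamma\neq2$, this follows from Definition 1 and (3). Let $\gamma=2$. If $G(d)=0$, then $\widetilde R^*(x)=0$. If $G(d)=\infty$, then

$$
|\widetilde R^*(x)|^2\le\frac{\sum p_i}{\sum p_iW_i^{*2}}\to0
$$

in probability. Both contradict $\widetilde R^*(x)\to1$. Hence $\sum c_i\psi(W_i^*)$ is tight.

Let $(W_i')$ be an independent copy of $(W_i^*)$, and put $e_i=\psi(W_i^*)-\psi(W_i')$. Then $\sum c_ie_i$ is tight and the $e_i$ are symmetric. Condition on the weights and on the $|e_i|$. The Paley–Zygmund inequality gives

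$$
\mathbb P\Big(\big(\textstyle\sum c_ie_i\big)^2\ge\tfrac14\sum c_i^2e_i^2\Big)\ge\tfrac3{16}.
$$

If $G(\psi^2)=\infty$, then $\sum c_i^2e_i^2\to\infty$ in probability, contradicting tightness.

Now put $v=Q\psi^2-(Q\psi)^2$ and $D_n=\sum c_iQ\psi(w_i)$. Only finitely many laws $Q(w_i,\cdot)$ occur. By Lindeberg's theorem, $\sum c_i\psi(W_i^*)-D_n$ is conditionally asymptotically $\mathcal N(0,F(v))$. In particular, $D_n$ is tight, and the conditional law of $T_n^*$ approaches

$$
\mathcal N\big(D_n/G(d),\,F(v)/G(d)^2\big).
$$

Validity forces $D_n\to0$ in probability and $F(v)/G(d)^2=\sigma^2$.

Finally, $\sum c_i\to\infty$ in probability, and $D_n-F(Q\psi)\sum c_i$ is asymptotically centered normal with variance $\operatorname{Var}_F(Q\psi)$. So $D_n\to0$ requires $F(Q\psi)=0$ and $\operatorname{Var}_F(Q\psi)=0$. Thus $Q\psi=0$ on the support of $F$, and $v=Q\psi^2$ there. $\square$

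**Proof of Lemma 3.** By (D4) and (D6), uniformly over the indices with $K_i>0$,

$$
\hat\theta(X_i)=R(x)+o_P(1),\qquad \hat w_i=w_i(1+o_P(1)),\qquad \sqrt N(\hat\theta(X_i)-\hat\theta(x))=\Delta_i+o_P(1).
$$

With probability tending to one, these $\hat w_i$ lie in a fixed compact set $J^1\subset J$. By uniform continuity, (5) remains true with $\hat w_i$ in place of $w_i$, for $f$ continuous on $J$.

Consider the bootstrap version of (A1). By (3) and (4), $Qd^2$ is bounded on $J^1$. Hence the denominator and the second sum of the numerator have conditional variances $O_P(1/N)$. Since $F(Qd)=\kappa F(d)$, their conditional means are, respectively,

$$
\kappa R(x)^{-\gamma}F(d)+o_P(1)\qquad\text{and}\qquad \kappa R(x)^{-\gamma}F(d)B_n+o_P(1).
$$

The first sum of the numerator has conditionally independent, centered terms. By (4) and (5), its conditional variance tends to $\kappa^2R(x)^{2-2\gamma}F(\psi^2)$.

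As $L\to\infty$, the continuous functions $Q(\psi^2\wedge L)$ increase to the continuous function $\kappa^2\psi^2$. By Dini's theorem, the convergence is uniform on $J^1$. Thus $\psi^2$ is uniformly integrable under the laws $Q(w,\cdot)$, $w\in J^1$. Since $\max_ic_i\to0$, Lindeberg's condition holds in probability. The factor $\kappa$ cancels in the ratio, which proves the lemma. $\square$

## References

1. Park, H.; Stefanski, L.A. Relative-error prediction. *Stat. Probab. Lett.* **1998**, *40*, 227–236.
2. Jones, M.C.; Park, H.; Shin, K.-I.; Vines, S.K.; Jeong, S.-O. Relative error prediction via kernel regression smoothers. *J. Stat. Plan. Inference* **2008**, *138*, 2887–2898.
3. Demongeot, J.; Hamie, A.; Laksaci, A.; Rachdi, M. Relative-error prediction in nonparametric functional statistics: Theory and practice. *J. Multivar. Anal.* **2016**, *146*, 261–268.
4. Chikr Elmezouar, Z.; Alshahrani, F.; Almanjahie, I.M.; Kaid, Z.; Laksaci, A.; Rachdi, M. Scalar-on-function relative error regression for weak dependent case. *Axioms* **2023**, *12*, 613.
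5. Härdle, W.; Marron, J.S. Bootstrap simultaneous error bars for nonparametric regression. *Ann. Stat.* **1991**, *19*, 778–796.
6. Wu, C.F.J. Jackknife, bootstrap and other resampling methods in regression analysis. *Ann. Stat.* **1986**, *14*, 1261–1295.
7. Liu, R.Y. Bootstrap procedures under some non-i.i.d. models. *Ann. Stat.* **1988**, *16*, 1696–1708.
8. Mammen, E. Bootstrap and wild bootstrap for high dimensional linear models. *Ann. Stat.* **1993**, *21*, 255–285.
9. Ferraty, F.; Van Keilegom, I.; Vieu, P. On the validity of the bootstrap in non-parametric functional regression. *Scand. J. Stat.* **2010**, *37*, 286–306.
10. Raña, P.; Aneiros, G.; Vilar, J.; Vieu, P. Bootstrap confidence intervals in functional nonparametric regression under dependence. *Electron. J. Stat.* **2016**, *10*, 1973–1999.
11. Krebs, J.T.N. The bootstrap in kernel regression for stationary ergodic data when both response and predictor are functions. *arXiv* **2018**, arXiv:1806.10196.
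12. Feng, X.; He, X.; Hu, J. Wild bootstrap for quantile regression. *Biometrika* **2011**, *98*, 995–999.
13. Wang, L.; Van Keilegom, I.; Maidman, A. Wild residual bootstrap inference for penalized quantile regression with heteroscedastic errors. *Biometrika* **2018**, *105*, 859–872.
14. Hu, F.; Kalbfleisch, J.D. The estimating function bootstrap. *Can. J. Stat.* **2000**, *28*, 449–481.
15. Kline, P.; Santos, A. A score based approach to wild bootstrap inference. *J. Econom. Methods* **2012**, *1*, 23–41.
16. Douge, L. Nonparametric regression estimation for quasi-associated Hilbertian processes. *arXiv* **2018**, arXiv:1805.02422.
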